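# Landscape Equivalence at Every Hamming Radius and the Price of Strict Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Mahapatra and Chaudhury constructed a smooth relaxation of the $n$-spin Ising problem whose local minima are exactly the one-flip local minima. We ask how many continuous variables are needed to do the same for $k$ flips. The answer depends sharply on how degenerate the saddle points may be.

For every $k$, we give an explicit Hamiltonian of bounded degree in $n+1$ variables whose local minima are exactly the $k$-flip minima. For $k=n$ these are the ground states. All its saddles are exposed by derivatives of order at most four. If order three must suffice, and the relaxation is affine in the couplings, then essentially one variable per move is necessary and sufficient. This means $\Theta(n^k)$ variables for fixed $k$, already with bounded couplings, and $(1+o(1))2^{n-1}$ variables for ground states, already with polynomially bounded couplings. The lower bounds use no complexity assumption.

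## 1 Introduction

MAX-CUT, number partitioning and many other combinatorial problems amount to minimizing an Ising energy $\mathcal E(s)=-\frac12 s^\top Js$ over $s\in\{-1,1\}^n$. Gradient-based solvers replace this energy by a smooth function, and the local minima of that function determine where they can stop. Banerjee et al. (2026) showed that adding a weak concave *attractor* to $\mathcal E$ on the cube makes these local minima coincide with the states that no single flip improves.

One flip is the first level of a hierarchy. At level $k$, a state must resist every change of at most $k$ spins, and at level $n$ only ground states remain. Does landscape equivalence extend up this hierarchy, and at what cost in dimension?

**Related Work.** Equivalences at radius one are also known for independent sets (Alkhouri et al., 2025). Sun et al. (2026) give a MAX-CUT objective that escapes every state improvable by one flip. They note that it can stall at states improvable by two flips, and address this by random resets.

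Relaxing spins to angles goes back to Burer et al. (2002), and Steinerberger (2023) added higher harmonics to improve the *global* minima. With the triangular coupling (see Erementchouk et al., 2023), a binary state is a local minimizer only if it is optimal. That objective, however, is not differentiable at binary states, and ties produce plateaus. We know of no earlier dimension bounds for smooth landscape equivalence at radius $k\ge2$.

Degenerate critical points are a classical source of hardness. It is NP-hard to test or find a local minimizer of a quadratic program (Murty & Kabadi, 1987; Ahmadi & Zhang, 2022), and to find one of a trigonometric polynomial (Koh et al., 2026). Strict saddles can be avoided (Ge et al., 2015; Lee et al., 2019). Third-order saddles can also be escaped efficiently, whereas fourth order is NP-hard (Anandkumar & Ge, 2016). Our results give an unconditional counterpart of this last threshold, measured in variables.

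**Our Work.** The contributions are as follows.

- **An obstruction on the cube:** no attractor on $[-1,1]^n$, separable or not, gives landscape equivalence for $k\ge2$.
- **Landscape equivalence at every radius:** $n$ angles and one slack variable suffice for every $k$. The degree does not depend on $k$, and a gradient costs four products with $J$.
- **The price of strict saddles:** if saddles must be exposed at order two or three, the least dimension is asymptotically the number of distinct moves.

## 2 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$, $\mathbb H_n=\{-1,1\}^n$, $\mathbb Q_n=[-1,1]^n$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $x_+=\max(x,0)$. The Hamming distance is $d_H$. Throughout, $n\ge3$ and $1\le k\le n$.

**Ising Model:** Finite-precision couplings can be scaled to integers. Let $\mathcal J$ be the set of symmetric integer $n\times n$ matrices with zero diagonal and $|J_{ij}|\le W$, where $W\ge1$ is an integer. For $J\in\mathcal J$, put
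$$\mathcal E_J(s)=-\sum_{i<j}J_{ij}s_is_j.$$
Differences of energies are even integers.

**Definition 2.1 ($k$-flip minimum).** A state $s\in\mathbb H_n$ belongs to $\operatorname{loc}_k(J)$ if $\mathcal E_J(s)\le\mathcal E_J(s')$ whenever $d_H(s,s')\le k$.

Flipping a set or its complement has the same effect on the energy. The distinct moves are therefore indexed by
$$\mathcal S_k=\{\emptyset\ne S\subset[n-1]:\ \min(|S|,n-|S|)\le k\}.$$
Their number is
$$V_k=\sum_{j=1}^k\binom nj\quad(k<n/2),\qquad V_k=2^{n-1}-1\quad(k\ge n/2).$$

**Definition 2.2 ($k$-preserving relaxation).** A *relaxation of dimension $N$* consists of a product $X$ of $N$ circles and lines, distinct points $\xi_s\in X$ for $s\in\mathbb H_n$, and $C^4$ functions
$$\mathcal H_J=\mathcal A+\sum_{i<j}J_{ij}\,\varphi_{ij}\qquad\text{with}\qquad\mathcal H_J(\xi_s)=\mathcal E_J(s).$$
The attractor $\mathcal A$, the couplings $\varphi_{ij}$ and the points $\xi_s$ may depend arbitrarily on $n,k,W$, but not on $J$. The relaxation is *$k$-preserving* if, for every $J\in\mathcal J$, its set of local minimizers is $\{\xi_s:s\in\operatorname{loc}_k(J)\}$.

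**Definition 2.3 (Order).** A relaxation has *order at most $p$* if the following holds for every $J\in\mathcal J$. At each point $\xi$ that is not a local minimizer, there are a direction $v$, an integer $1\le j\le p$ and a constant $c>0$ with
$$\mathcal H_J(\xi+\tau v)=\mathcal H_J(\xi)-c\tau^j+o(\tau^j)\qquad(\tau\downarrow0).$$

*Remark 2.4.* Order two is the strict saddle property. Relaxations on a cube enter this framework through the substitution $x_i=\cos\psi_i$, which turns a negative inward derivative at a corner into negative curvature. The relaxation of Banerjee et al. then becomes $1$-preserving, of order two and dimension $n$.

## 3 Minima-Preserving Relaxation of Radius $k$

We first explain why the cube must be given up. We then define the Hamiltonian and identify its local minima. The proofs are in Appendix A.

### 3.1 Continuous Reformulation

**Proposition 3.1.** Let $n\ge4$, $W\ge3$ and $k\ge2$. Let $(\mathcal H_J)_{J\in\mathcal J}$ be continuous functions on $\mathbb Q_n$ that equal $\mathcal E_J$ on $\mathbb H_n$. Suppose that $\mathcal H_J(x)$ does not depend on the couplings of spin $i$ when $x_i=0$. Then, for some $J$, the set of local minimizers of $\mathcal H_J$ differs from $\operatorname{loc}_k(J)$.

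This covers $-\frac12x^\top Jx+\mathcal A(x)$ for every continuous $\mathcal A$ that is constant on the corners. On an interval, a spin can reverse only by passing through zero, where it loses all its bonds. On a circle, a cluster can rotate and keep its internal bonds. We therefore work with angles.

### 3.2 The Coupling and the Attractor

For $\psi\in\mathbb T^n$, put $u_i=\sin^2\psi_i$ and $m=\frac1n\sum_iu_i$. Define
$$g(t)=\frac{9\cos t-\cos3t}{8},\qquad w(u)=u^2(3-2u),$$
$$D(\psi)=\Big(\sum_i\sin2\psi_i\Big)^2-\frac\kappa n\sum_i\sin^22\psi_i,\qquad\kappa=(n-2k)_+^2-\tfrac12 .$$
Our Hamiltonian on $\mathbb T^n\times\mathbb R$ is
$$\mathcal H_J(\psi,z)=-\sum_{i<j}J_{ij}\,g(\psi_i-\psi_j)+\frac1n\sum_iw(u_i)+P\big(z^2-D(\psi)\big)^2+M\sum_i(u_i-m)^2.\tag{1}$$
Here $P=40n^2W$ and $M\ge(nW)^a$, where $a$ is a sufficiently large absolute constant. The state $s$ is represented by the point $\xi_s$ with $\cos\psi_i=s_i$ and $z=0$.

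In terms of $x_i=\cos\psi_i$, the last term equals $M\min_\alpha\sum_i(x_i^2-\alpha)^2$. It is the quartic double well of Banerjee et al., with the position of the wells left free. Suppressing unequal amplitudes is a familiar idea for Ising machines (Leleu et al., 2019).

This term vanishes to fourth order at $\xi_s$. The third harmonic makes the coupling equally flat, since $g'(t)=-\frac32\sin^3t$. The $w$-term breaks ties, and the $P$-term blocks moves that are too long.

### 3.3 Landscape Equivalence Analysis

The last term of (1) vanishes exactly on the *valleys*
$$(\cos\psi_i,\sin\psi_i)=(s_i\cos\tau,\ s_i'\sin\tau),\qquad0\le\tau\le\pi/2,\tag{2}$$
one for each pair $s,s'\in\mathbb H_n$. Along a valley, $m=\sin^2\tau$. Put
$$d=d_H(s,s'),\qquad\Delta=(n-2d)^2-\kappa,\qquad c=\mathcal E_J(s')-\mathcal E_J(s)+1,\qquad b=P(-\Delta)_+^2 .$$

**Lemma 3.2.** On the valley (2), $D=4m(1-m)\Delta$ and
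$$\min_z\mathcal H_J=\phi(m):=\mathcal E_J(s)+c\,w(m)+16b\,m^2(1-m)^2.\tag{3}$$
Moreover, $|c|\ge1$ and $|\Delta|\ge\frac12$. If $\min(d,n-d)\le k$, then $\Delta>0$ and $b=0$. Otherwise $\Delta<0$ and $b\ge10|c|$.

Thus every permitted move has a strictly monotone valley, and every other valley has a barrier. The main step is to exclude minima in the rest of the space, including points close to the valleys.

**Lemma 3.3.** If $\nabla\mathcal H_J=0$ and $\nabla^2\mathcal H_J\succeq0$ at $(\psi,z)$, then $z=0$ and $m\in\{0,1\}$.

**Lemma 3.4.** If $s\in\operatorname{loc}_k(J)$, then $\xi_s$ is a strict local minimizer of $\mathcal H_J$.

**Lemma 3.5.** At every other point with $z=0$ and $m\in\{0,1\}$, the function $\mathcal H_J$ decreases at order four along some line.

Together, Lemmas 3.3–3.5 give the equivalence.

**Theorem 3.6 (Landscape equivalence at radius $k$).** For every $k$, the Hamiltonian (1) is a $k$-preserving relaxation of dimension $n+1$ and order at most four.

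*Remark 3.7.* For $k\ge n/2$ we always have $b=0$, so the same proofs apply with $z$ and the $P$-term deleted. The result is a trigonometric polynomial of degree six in $n$ angles whose local minima are exactly the ground states.

## 4 Dimension Analysis

The degenerate saddles in Lemma 3.5 can be removed by introducing one variable for each move. The construction uses auxiliary spins, in the spirit of the local-search reductions of Schäffer and Yannakakis (1991).

**Lemma 4.1.** There is a $k$-preserving relaxation of order two and dimension $V_k+n$. It comes from a multilinear cubic on a cube, plus a concave quadratic attractor.

Almost all of these variables are necessary. For an integer $r\ge1$, let $V_{k,r}$ count the sets $S\in\mathcal S_k$ with $|S|\le r$.

**Lemma 4.2.** Every $k$-preserving relaxation of order at most three has dimension
$$N\ \ge\ \Big(1-10\sqrt{r^3/W}\Big)_+^2\,V_{k,r}\qquad\text{for every }r\ge1.$$

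*Remark 4.3.* The Hessian at $\xi_s$ is affine in $J$, so its positivity is a linear matrix inequality. An exact description of a polyhedron by such an inequality needs at least one row per facet (see Saunderson et al., 2015). Here the inequality is constrained only at bounded integer points, so that argument does not apply.

Instead, we show that each move $S$ has an approximate joint eigenvector from which $S$ can be decoded. The decoding follows the lower bounds for quantum random access codes (Ambainis et al., 2002) and uses a projection inequality of Sen (2012), which we reprove. Lower bounds for semidefinite lifts (Lee et al., 2015) concern a more general model of matrix inequalities and do not give this count.

Let $N_p$ be the least dimension of a $k$-preserving relaxation of order at most $p$. We have $V_{k,n}=V_k$. We also have $V_{k,k}\ge(1-k/n)V_k$, because $\binom{n-1}j=(1-j/n)\binom nj$. Combining Lemmas 4.1 and 4.2 with Theorem 3.6 gives the following.

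**Theorem 4.4 (The price of strict saddles).** Always $N_4\le n+1$ and $N_3\le N_2\le V_k+n$. Furthermore:

1. For fixed $k\ge2$ and $W\ge400k^3$, both $N_2$ and $N_3$ are $\Theta(n^k)$. If $W\to\infty$ with $n$, both are $(1+o(1))\binom nk$.
2. For $k\ge n/2$ and $W/n^3\to\infty$ with $n$, both are $(1+o(1))2^{n-1}$.
3. For any $n,k$ and all sufficiently large $W$, both lie between $V_k$ and $V_k+n$.

*Remark 4.5.* Since $V_1=n$, part 3 shows that, for large $W$, the relaxation of Banerjee et al. has the least possible dimension for its order.

## 5 Discussion

**Consequences for Solvers.** Gradient descent with a small step and a random start almost surely does not converge to a strict saddle (Lee et al., 2019). For the relaxation of Lemma 4.1, any limit is therefore almost surely a $k$-flip minimum.

The relaxation (1) has no such guarantee, because descent may stall at its degenerate saddles. For $k=n$, finding one of its local minima solves the Ising problem, so no efficient algorithm should be expected. Theorem 4.4 shows that the degeneracy is unavoidable: within Definition 2.2, a gradient system that keeps the ground states as minima and makes every other spin state linearly unstable needs exponentially many variables.

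**Scope of the Lower Bound.** The proof inspects only a neighborhood of one point $\xi_s$. It assumes nothing about degree, symmetry or computability. It does use affine dependence on $J$ and representing points that do not move with $J$. In particular, it does not cover attractors tuned separately to each instance.

**Future Directions.** We have not determined $N_2$ for couplings in $\{0,\pm1\}$. We have also not optimized the stiffness $M$ or tested (1) numerically.

## 6 Conclusion

Landscape equivalence extends from one flip to every Hamming radius. With fourth-order saddles, it costs one additional variable. With saddles of order two or three, it costs essentially one variable per move.

## Impact Statement

This work is theoretical. It identifies which landscape guarantees a continuous Ising solver of a given size can offer.

---

# Appendix

## A Mathematical Proofs

### A.1 Proof of Proposition 3.1

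**Re-statement:** A family on $\mathbb Q_n$ in which spin $i$ decouples at $x_i=0$ cannot preserve the $k$-flip minima for $k\ge2$.

*Proof.* Suppose it does. Take $J_{12}=J_{34}=3$, $J_{13}=1$, and all other couplings zero.

Deleting the couplings of any one of the spins $1,\dots,4$ leaves a matrix $J'$ with ground energy at least $-4$. A global minimizer of $\mathcal H_{J'}$ is a local minimizer, and hence a corner. So $\mathcal H_{J'}\ge-4$ on $\mathbb Q_n$. By the decoupling assumption, $\mathcal H_J(x)\ge-4$ whenever $x_1x_2x_3x_4=0$.

The compact set $\{x\in\mathbb Q_n:x_1,x_2\ge0,\ x_3,x_4\le0\}$ contains corners of energy $-5$. The minimum of $\mathcal H_J$ on this set is therefore attained where $x_1x_2x_3x_4\ne0$. Such a point is a local minimizer on $\mathbb Q_n$, so it is a corner beginning with $(1,1,-1,-1)$. Flipping spins 3 and 4 lowers its energy to $-7$, a contradiction. ∎

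### A.2 Proof of Lemma 3.2

**Re-statement:** Formula (3) holds on each valley, with the stated bounds on $c$, $\Delta$ and $b$.

*Proof.* On (2),
$$\cos(\psi_i-\psi_j)=(1-m)s_is_j+m\,s_i's_j'.$$
This equals $s_is_j$ if $s_is_j=s_i's_j'$, and $(1-2m)s_is_j$ otherwise. Now $g(t)=h(\cos t)$ for the odd polynomial $h(x)=(3x-x^3)/2$, which satisfies $h(1)=1$ and $h(1-2m)=1-2w(m)$. In both cases,
$$g(\psi_i-\psi_j)=(1-w(m))\,s_is_j+w(m)\,s_i's_j'.$$

Next, $\sin2\psi_i=s_is_i'\sin2\tau$. Hence $D=\Delta\sin^22\tau=4m(1-m)\Delta$. Since $\min_z(z^2-D)^2=(-D)_+^2$, formula (3) follows.

The integer $c$ is odd, and $|c|\le n(n-1)W+1\le n^2W$. The number $\Delta$ lies in $\mathbb Z+\frac12$. It is positive exactly when $|n-2d|\ge(n-2k)_+$, that is, when $\min(d,n-d)\le k$. Otherwise $b\ge P/4\ge10|c|$. ∎

### A.3 Derivative Estimates

In A.3–A.5, $C$ denotes a quantity bounded by a fixed polynomial in $nW$. It may change from line to line, but it does not depend on $M$, $J$, $k$ or the point. We need $M$ to exceed finitely many such quantities, and this determines the exponent $a$.

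Let $G$ be $\mathcal H_J$ without its last term, and let $F_0$ be the sum of the first two terms of (1). Put
$$F_1=F_0+PD^2,\qquad F=\min_zG=F_0+P(-D)_+^2 .$$
At each $\xi_s$, the functions $G,F_0,F_1$ equal $\mathcal E_J(s)$ and their derivatives of orders $1,2,3$ vanish. Also $D$ and $\nabla D$ vanish there.

Fix $0<m\le\frac12$. A point with $\sum_iu_i\le2nm$ and $|z|\le C\sqrt m$ is within distance $C\sqrt m$ of the nearest $\xi_s$. At such a point, Taylor's theorem gives
$$|F-\mathcal E_J(s)|\le Cm^2,\qquad|D|\le Cm,\qquad|\partial D|\le C\sqrt m,$$
$$|\partial^jG|,\ |\partial^jF_0|,\ |\partial^jF_1|\le Cm^{(4-j)/2}\qquad(j=1,2,3).\tag{4}$$

Now fix the signs $s_i$ of $\cos\psi_i$ and $s_i'$ of $\sin\psi_i$. The $u_i$ are then smooth coordinates on the box
$$B_m=\{u:\ |u_i-m|\le m/2\text{ for all }i\}.$$
Its center $m\mathbf 1$ lies on the valley of $(s,s')$. On $B_m$, the $j$-th derivative of $\arcsin\sqrt{u_i}$ is $O(m^{1/2-j})$. The chain rule and (4) give
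$$|\partial_u^jF_0|,\ |\partial_u^jF_1|\le Cm^{2-j}\quad(j=1,2,3),\qquad|\partial_uD|\le C.\tag{5}$$
The function $F$ is $C^1$, and its gradient at each point equals that of $F_0$ or $F_1$. So $|\partial_uF|\le Cm$ on $B_m$ as well.

### A.4 Proof of Lemma 3.3

**Re-statement:** Every critical point with positive semidefinite Hessian has $z=0$ and $m\in\{0,1\}$.

*Proof.* The first- and second-order conditions in $z$ are $z(z^2-D)=0$ and $3z^2\ge D$. They imply $z^2=D_+$. If $m\in\{0,1\}$, then $D=0$ and so $z=0$. It remains to exclude $0<m<1$.

The reflection $\psi_i\mapsto\pi/2-\psi_i$ replaces $m$ by $1-m$ and $w(u_i)$ by $1-w(u_i)$. It leaves the other terms of (1) unchanged. We may therefore assume $m\le\frac12$, provided we allow either sign in front of the $w$-term. Then $c=\mathcal E_J(s')-\mathcal E_J(s)\pm1$, and Lemma 3.2, (4) and (5) still hold. Since $z^2\le|D|\le Cm$, the estimates (4) apply at our point.

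*Step 1: the point is close to a valley.* The first and second derivatives of $\sum_j(u_j-m)^2$ in $\psi_i$ are
$$2(u_i-m)\sin2\psi_i\qquad\text{and}\qquad2(1-\tfrac1n)\sin^22\psi_i+4(u_i-m)\cos2\psi_i .$$
With (4), the optimality conditions in $\psi_i$ imply
$$|u_i-m|\sqrt{u_i(1-u_i)}\le Cm^{3/2}/M,\tag{6}$$
$$2u_i(1-u_i)+(u_i-m)(1-2u_i)\ge-Cm/M.\tag{7}$$
If $u_i\le m/8$, the left side of (7) is at most $\frac m4-\frac{49m}{64}<-\frac m2$. If $u_i\ge15/16$, it is at most $\frac18-\frac{49}{128}<-\frac m2$. Both are impossible for large $M$. Hence $u_i(1-u_i)\ge m/128$, and (6) gives
$$|u_i-m|\le Cm/M\qquad\text{for all }i.\tag{8}$$
In particular, the signs $s,s'$ are defined and $u\in B_m$.

*Step 2: move parallel to the valley.* By (5) and (8),
$$|D-4m(1-m)\Delta|\le Cm/M.$$
Since $|4m(1-m)\Delta|\ge m$, the value $D$ is nonzero and has the sign of $\Delta$.

Consider the curve $u+t\mathbf 1$, with $z$ chosen continuously so that $z^2=D_+$. It is smooth near $t=0$, and the last term of (1) is exactly constant along it. So $\mathcal H_J$ equals a constant plus $F_0$ on this curve if $\Delta>0$, and a constant plus $F_1$ if $\Delta<0$.

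At $t=0$, the first derivative along the curve is zero and the second is nonnegative. Comparing with the valley by (5) and (8), we obtain
$$|\phi'(m)|\le Cm/M,\qquad\phi''(m)\ge-C/M.\tag{9}$$

*Step 3: the valley has no such point.* From (3),
$$\phi'(m)=m(1-m)L,\qquad L=6c+32b(1-2m).$$
By (9), $|L|\le1$ for large $M$. If $b=0$, this contradicts $|c|\ge1$.

Otherwise $b\ge10|c|$. Then $32b|1-2m|\le7|c|$, so $|1-2m|\le1/40$ and $m(1-m)\ge1/5$. It follows that
$$\phi''(m)=(1-2m)L-64b\,m(1-m)\le1-12b<-1,$$
which contradicts (9). ∎

### A.5 Proof of Lemma 3.4

**Re-statement:** Each $s\in\operatorname{loc}_k(J)$ gives a strict local minimizer $\xi_s$.

*Proof.* First, every valley that starts at $s$ satisfies
$$\phi(m)\ge\mathcal E_J(s)+m^2\qquad(0\le m\le\tfrac12).\tag{10}$$
Indeed, if $b=0$, then $s'$ or $-s'$ is within distance $k$ of $s$. So $c\ge1$, and (10) follows from $w(m)\ge m^2$. Otherwise $\phi(m)-\mathcal E_J(s)\ge(4b-3|c|)m^2\ge m^2$.

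Now take $(\psi,z)\ne\xi_s$ near $\xi_s$. If $m=0$, then $\mathcal H_J=\mathcal E_J(s)+Pz^4>\mathcal E_J(s)$. Suppose $m>0$. We have
$$\mathcal H_J\ge F+M\sum_i(u_i-m)^2,$$
and $F\ge\mathcal E_J(s)-C_0m^2$ by A.3, where $C_0$ is polynomially bounded. If $M\sum_i(u_i-m)^2>C_0m^2$, we are done.

Otherwise $|u_i-m|\le m\sqrt{C_0/M}$ for all $i$, so $u\in B_m$. The bound $|\partial_uF|\le Cm$ and (10) give
$$F\ge\phi(m)-Cm^2/\sqrt M>\mathcal E_J(s).\qquad∎$$

### A.6 Proof of Lemma 3.5

**Re-statement:** The remaining points with $z=0$ and $m\in\{0,1\}$ have a fourth-order descent direction.

*Proof.* A point with $m=0$ and $z=0$ is some $\xi_s$. If $s\notin\operatorname{loc}_k(J)$, choose $s'$ within distance $k$ of $s$ and of lower energy. Then $\Delta>0$ and $c\le-1$.

The angles in (2) are affine in $\tau$, so setting $z=2\sqrt\Delta\,\tau$ defines a line. On it, $z^2-D=\Delta(4\tau^2-\sin^22\tau)=O(\tau^4)$. Hence
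$$\mathcal H_J=\mathcal E_J(s)+3c\tau^4+O(\tau^6).$$

A point with $m=1$ has $\sin\psi_i=s_i'$ for some $s'\in\mathbb H_n$. It is the end of the valley with $s=s'$, for which $c=1$ and $\Delta>0$. Put $\tau=\pi/2-t$ and $z=2\sqrt\Delta\,t$. Then
$$\mathcal H_J=\mathcal E_J(s')+1-3t^4+O(t^6).\qquad∎$$

### A.7 Proof of Lemma 4.1

**Re-statement:** Order two is attainable in dimension $V_k+n$.

*Proof.* Represent each of the $V_k-n$ moves other than the single flips by a set $S\subset[n]$ with $2\le|S|\le k$, and give it a switch $y_S\in\{0,1\}$. Add a target vector $t\in\mathbb H_n$. Write $s^{S,t}$ for the vector that agrees with $t$ on $S$ and with $s$ elsewhere. With $\delta=1/(2n)$ and $K=n^2W+1$, define
$$\begin{aligned}\Phi(s,t,y)={}&\mathcal E_J(s)+\frac\delta2\sum_i(1+s_it_i)+K\sum_{\{S,S'\}:\,S\ne S'}y_Sy_{S'}\\&+\sum_Sy_S\Big[\mathcal E_J(s^{S,t})-\mathcal E_J(s)+\delta+\delta\sum_{i\in S}(1-s_it_i)\Big].\end{aligned}$$
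This is a multilinear cubic in $N=V_k+n$ binary variables. It is affine in $J$ and takes values in $\delta\mathbb Z$. We determine its one-flip minima.

- *At least two switches are on.* Each bracket is at least $-n^2W$, so turning one switch off lowers $\Phi$.
- *Only $y_S$ is on.* If $s_i\ne t_i$ for some $i\in S$, flipping $s_i$ lowers $\Phi$ by $\delta$. Otherwise turning $y_S$ off lowers it by $\delta$.
- *No switch is on.* If $t_i=s_i$ for some $i$, flipping $t_i$ lowers $\Phi$. If $t=-s$, flipping any $t_i$ raises $\Phi$. Flipping an $s_i$ or turning on a switch then changes $\Phi$ by the energy change of that move plus a number in $(0,2)$.

Energy changes are even integers. The one-flip minima are therefore the points $(s,-s,0)$ with $s\in\operatorname{loc}_k(J)$. Also $\Phi(s,-s,0)=\mathcal E_J(s)$ for all $s$.

We finish with the attractor argument of Banerjee et al. Rescale all variables to $x\in\mathbb Q_N$, add $\frac\delta8\sum_j(1-x_j^2)$, and substitute $x_j=\cos\vartheta_j$.

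At a critical point with $\sin\vartheta_j\ne0$, the $j$-th diagonal entry of the Hessian is $-\frac\delta4\sin^2\vartheta_j<0$. At a corner, the gradient vanishes and the Hessian is diagonal. Its entries are $\frac12\Delta_j\Phi+\frac\delta4$, where $\Delta_j\Phi\in\delta\mathbb Z$ is the change caused by flipping coordinate $j$. They are all positive at a one-flip minimum, and at any other corner one of them is negative. ∎

### A.8 Proof of Lemma 4.2

**Re-statement:** Order at most three forces $N\ge(1-10\sqrt{r^3/W})_+^2\,V_{k,r}$.

*Proof.* We may assume $W>100r^3$. Put $R=\lfloor W/2\rfloor\ge2W/5$.

We use two elementary inequalities. First, for symmetric matrices with $-A\preceq Y\preceq A$,
$$|x^\top Yv|^2\le(x^\top Ax)(v^\top Av).\tag{11}$$
To see this, polarize to get $2|x^\top Yv|\le x^\top Ax+v^\top Av$. Then replace $(x,v)$ by $(\lambda x,v/\lambda)$ and optimize over $\lambda>0$.

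Second, for orthogonal projections $Q_1,\dots,Q_l$,
$$\|v-Q_l\cdots Q_1v\|^2\le\sum_{i=1}^l\|(I-Q_i)v\|^2.\tag{12}$$
This follows by induction from the orthogonal decomposition $v-Q_lx=(I-Q_l)v+Q_l(v-x)$.

*Step 1: reduction to a matrix pencil.* We work at the point $\xi=\xi_{\mathbf 1}$. Flipping a set $Z\subset[n-1]$ changes the energy of $\mathbf 1$ by $2\ell_Z(J)$, where
$$\ell_Z(J)=\sum_{i\in Z,\ j\in[n]\setminus Z}J_{ij}.$$
Call $J\in\mathcal J$ *stable* if $\ell_Z(J)\ge0$ for all such $Z$. Matrices with nonnegative entries are stable. For stable $J$, the point $\xi$ is a local minimizer, so $T(J):=\nabla^2\mathcal H_J(\xi)\succeq0$.

Let $E_{ij}$ be the unit coupling between $i$ and $j$, and let $T_{ij}$ be the coefficient of $J_{ij}$ in the affine map $T$. Put
$$J^\circ=R\sum_{i<n}E_{in}.$$
The matrices $J^\circ\pm E_{ij}$ are all stable, so the stable matrices affinely span the space of couplings. It follows that $\nabla\mathcal H_J(\xi)=0$ for every $J$. It also follows that $\pm T_{ij}\preceq T(J^\circ)$. By (11), the subspace $\mathcal K=\ker T(J^\circ)$ lies in the kernel of every $T(J)$.

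For $v\in\mathcal K$, the third derivative of $\mathcal H_J$ at $\xi$ along $v$ vanishes for stable $J$, by local minimality. It is affine in $J$, so it vanishes for all $J$. Consequently, any descent direction $v$ of order at most three satisfies $v\notin\mathcal K$ and $v^\top T(J)v\le0$.

Pass to the quotient $\mathbb R^N/\mathcal K$, of dimension $N'\le N$, and choose a basis in which $T(J^\circ)=I$. We have shown that
$$\mathbf 1\notin\operatorname{loc}_k(J)\quad\Longrightarrow\quad v^\top T(J)v\le0\ \text{ for some unit vector }v\in\mathbb R^{N'}.\tag{13}$$
Put $U_i=RT_{in}$ for $i<n$. The matrices $J^\circ\pm RE_{in}$ are stable, so $\|U_i\|\le1$.

*Step 2: an approximate joint eigenvector for each move.* Fix $S\in\mathcal S_k$ with $|S|\le r$. From now on, $i\notin S$ means $i\in[n-1]\setminus S$. Let $\Gamma$ be the edge set of a path whose vertex set is $S$. Define
$$J^S=R\sum_{i\notin S}E_{in}+R\sum_{ij\in\Gamma}E_{ij},\qquad A=T(J^S),\qquad B=R\sum_{ij\in\Gamma}T_{ij}.$$
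The following matrices have entries of size at most $2R\le W$, and they are stable.

- The matrices $J^S$, $J^S\pm R\sum_{ij\in\Gamma}E_{ij}$ and $J^S+R\sum_{i\notin S}\sigma_iE_{in}$, for any signs $\sigma_i$. Their entries are nonnegative.
- The matrix $J^S+R(E_{in}-E_{jn})$, for distinct $i,j\in S$. A set $Z$ containing $j$ either contains $i$ or cuts an edge of $\Gamma$. In both cases the negative coupling is compensated.
- The matrix $2J^\circ-J^S$. Each vertex of $Z\cap S$ contributes $2R$ through its edge to $n$, and meets at most two path edges of weight $-R$.

Hence $0\preceq A\preceq2I$, and $-A\preceq Y\preceq A$ for each of
$$Y=A,\qquad Y=B,\qquad Y=U_i-U_j\ \ (i,j\in S),\qquad Y=\sum_{i\notin S}\sigma_iU_i.\tag{14}$$

Pick $i_0\in S$. Then $\ell_S(J^S-E_{i_0n})=-1$, so (13) applies to this matrix. It gives a unit vector $v=v_S$ with
$$v^\top Av\le v^\top U_{i_0}v/R\le1/R.$$
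By (11), every $Y$ in (14) satisfies $\|Yv\|\le\varepsilon:=\sqrt{2/R}$. Averaging $\|Yv\|^2$ over the signs $\sigma_i$ gives
$$\sum_{i\notin S}\|U_iv\|^2\le\varepsilon^2.\tag{15}$$

Since $T(J^\circ)=I$, we also have $I=A-B+\sum_{j\in S}U_j$. For $i\in S$, this yields
$$v-|S|\,U_iv=Av-Bv+\sum_{j\in S}(U_j-U_i)v.$$
The right side has norm at most $(|S|+1)\varepsilon$. Therefore
$$\big\|U_iv-v/|S|\big\|\le2\varepsilon\qquad(i\in S).\tag{16}$$

*Step 3: decoding the move.* Let $\Pi_i$ be the spectral projection of $U_i$ onto the eigenvalues greater than $1/(2r)$. It does not depend on $S$. For any $S\subset[n-1]$, put
$$Q_i^S=\begin{cases}\Pi_i,&i\in S,\\ I-\Pi_i,&i\notin S,\end{cases}\qquad L_S=Q_{n-1}^S\cdots Q_1^S .$$
Summing over the two choices at the indices $n-1,n-2,\dots,1$ in turn gives
$$\sum_{S\subset[n-1]}L_S^\top L_S=I.\tag{17}$$

Now let $S$ and $v_S$ be as in Step 2. For $i\notin S$, we have $\|\Pi_iv_S\|\le2r\|U_iv_S\|$. For $i\in S$, the eigenvalues of $U_i$ on the range of $I-\Pi_i$ are at distance at least $1/(2r)$ from $1/|S|$. So (16) gives $\|(I-\Pi_i)v_S\|\le4r\varepsilon$. By (12) and (15),
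$$\|v_S-L_Sv_S\|^2\le4r^2\varepsilon^2+16r^3\varepsilon^2\le\frac{40r^3}{R}\le\frac{100r^3}{W}.$$

Taking the trace in (17), we conclude that
$$N\ge N'=\sum_{S\subset[n-1]}\operatorname{tr}(L_S^\top L_S)\ \ge\sum_{S\in\mathcal S_k,\ |S|\le r}\|L_Sv_S\|^2\ \ge\ \Big(1-10\sqrt{r^3/W}\Big)^2V_{k,r}.\qquad∎$$
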